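\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}

\begin{document}

\begin{center}
{\bf\large Model Checking for Ordinary Differential Equations\\ with Far Fewer Observations than Oscillations}\\ \vskip0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tests for a single equation of an ordinary differential equations system begin by smoothing the trajectory, so they need many observations per oscillation. We ask how many observations are really needed when the system is followed over a long horizon $T$, the sampling times are random and the other equations are unspecified. For a departure of fixed size and Gaussian errors with known covariance, we find the answer up to constant factors. In dimension at least three it is $T^{1/2}$, however smooth the true vector field is. For an autonomous planar system with a $C^s$ vector field, $s\ge3$, it is $T^{2/(s+2)}$. We introduce two tests that attain these orders. The planar result rests on a quantitative form of the Poincar\'e--Bendixson theory: the velocities of all planar trajectories in a bounded set, over a ball of $C^s$ fields, have metric entropy of order $T^{2/(s+2)}$. For the Lotka--Volterra model, $O(\log T)$ observations detect that the system is wrong, whereas a power of $T$ is needed to decide whether a given equation is wrong.
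\end{abstract}

\section{Introduction}

Many ordinary differential equation (ODE) models in ecology and neuroscience describe oscillations, and a record may cover a great many cycles. Let the true system be
\begin{equation}\label{ode}
X'(t)=g(X(t)),\qquad 0\le t\le T,
\end{equation}
where $X(t)\in\R^p$ and both $g$ and $X(0)$ are unknown. The data are
\begin{equation}
Y_i=X(t_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
at random times $t_i$. Liu, Fang and Zhu \cite{LFZ} posed the problem of checking one equation, $X_k'=f_k(X;\theta)$, when the others may be wrong or have no model at all. They separate the equations by substituting a nonparametric smoother for $X$, and obtain tests based on integral matching and gradient matching. They motivate their methods by highly oscillating models. Their simulations contain a timescale parameter $\tau$, which is our $T$, but their theory holds it fixed.

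A local smoother of an oscillating curve is consistent only if $n/T\to\infty$. It is natural to ask whether this requirement belongs to the method or to the problem. \emph{How fast must $n$ grow with $T$ for one equation to be checkable?} When $n=o(T)$, almost every cycle is unobserved, and the null hypothesis cannot fill the gaps because it specifies only one of the $p$ equations.

Two lines of work are relevant. The first is inference for ODEs. The tests in \cite{LFZ}, their fixed design versions \cite{LZ} and the diagnostics in \cite{Hooker,HE} do not address the regime $n=o(T)$. Zhang and Yao \cite{ZY} allow a growing horizon, but look for changes in the parameters of a given system. Sch\"otz and Siebel \cite{SS} prove lower bounds for estimating $g$, including an aliasing bound for equally spaced times, and show that their aliasing construction must fail for irregular times. The second line concerns the size of families of trajectories. The covering numbers in \cite{ZM} are designed for bounded intervals, and the general bound there contains a factor exponential in the length of the interval. A flow on a compact surface has zero topological entropy \cite{Young}, and finer growth rates are known for particular flows \cite{Lab}. These last results concern one vector field. We need a bound that holds jointly over an infinite-dimensional class of fields.

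Our results are as follows. Here $s$ is the smoothness of $g$, and the lower bounds hold for any equation with a regular zero at which it depends on another coordinate.
\begin{center}
\begin{tabular}{lc}
\hline
True system & Order of the necessary and sufficient $n$\\
\hline
autonomous, $p=2$, $s\ge3$ & $T^{2/(s+2)}$\\
autonomous, $p\ge3$, $s\ge1$ & $T^{1/2}$\\
time-dependent, $p\ge2$, $s\ge1$ & $T^{1/2}$\\
\hline
\end{tabular}
\end{center}
No logarithmic factors are lost. Thus an equation can always be checked with a vanishing number of observations per cycle, and smoothness gives a further gain only for autonomous planar systems. To our knowledge, neither these sample sizes nor the entropy bound behind the first of them has appeared before.

The paper proceeds as follows. Section 2 constructs a test from close pairs of observations and shows that it is optimal for $p\ge3$. Section 3 explains what is special about the plane. Section 4 gives the planar test and the matching lower bound. Section 5 treats examples and compares with checking the whole system, and Section 6 concludes. All proofs are in the supplementary material after the references.

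\section{Pair matching-based test}

\subsection{The hypotheses and test statistic}

Fix a closed ball $\mathcal K\subset\R^p$, an integer $s\ge1$ and $L>0$. Let $\mathcal X_T$ be the set of curves $X:[0,T]\to\mathcal K$ that solve (\ref{ode}) for some $g$ with $\|g\|_{C^s(\R^p)}\le L$. Write $\|u\|_T^2=T^{-1}\int_0^T|u(t)|^2dt$. We use two assumptions, the second only for lower bounds.

\medskip
\noindent{\bf Assumption A.} The $t_i$ are i.i.d.\ uniform on $[0,T]$, with $T\ge1$. The $\epsilon_i$ are i.i.d.\ $N(0,\Sigma)$ and independent of the times, with $\Sigma$ known and nonsingular. The parameter set $\Theta$ is a compact subset of a Euclidean space, and $f_k$ is continuous on $\mathcal K\times\Theta$.

\medskip
\noindent{\bf Assumption B.} For some $\theta_0\in\Theta$, some interior point $x^*$ of $\mathcal K$ and some $j\ne k$, the function $f_k(\cdot\,;\theta_0)$ is $C^\infty$ near $x^*$, $f_k(x^*;\theta_0)=0$ and $\partial_jf_k(x^*;\theta_0)\ne0$.

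\medskip
The lack of fit of equation $k$ is
\[
D_k(X)=\min_{\theta\in\Theta}\|X_k'-f_k(X;\theta)\|_T .
\]
For a fixed $\rho>0$, the hypotheses are
\[
H_{0k}:\ X\in\mathcal X_T,\ D_k(X)=0,\qquad\quad H_{1k}:\ X\in\mathcal X_T,\ D_k(X)\ge\rho .
\]
The \emph{risk} of a test is its largest type I error plus its largest type II error. Fix $\alpha\in(0,1)$, and let $n^*(T)$ be the least $n$ for which some test has risk at most $\alpha$. The positive constants $c$ and $C$ never depend on $n$, $T$ or $X$.

Since we cannot smooth, we remove the noise algebraically, as in measurement error models \cite{Stef}. For a polynomial $q$ put $q^\sharp(y)=\E\,q(y+\mathrm i\epsilon)$, where $\epsilon\sim N(0,\Sigma)$. This is a real polynomial with $\E\,q^\sharp(x+\epsilon)=q(x)$. For polynomials in two points of $\R^p$ we use two independent errors.

Fix a small $\varepsilon\in(0,1/2)$. By compactness and the Weierstrass theorem, there is a finite set $\mathcal Q$ of polynomials at Hausdorff distance at most $\varepsilon$ from $\{f_k(\cdot\,;\theta):\theta\in\Theta\}$ in $C(\mathcal K)$. Put $H_{u,q}(x,y)=\{(y_k-x_k)/u-q(x)\}^2$ and
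\begin{equation}\label{PM}
PM_n=\min_{q\in\mathcal Q}\frac{T}{n(n-1)\varepsilon}\sum_{i\ne j}I(\varepsilon\le t_j-t_i\le2\varepsilon)\,H^\sharp_{t_j-t_i,q}(Y_i,Y_j).
\end{equation}
We reject when $PM_n>\rho^2/2$. Like the statistics in \cite{Zheng,LFZ}, this one sums over close pairs. That random times give access to short lags at any sampling rate is the idea of alias-free sampling \cite{ShS}.

\subsection{Asymptotic properties}

\begin{theo}\label{up3}
Given Assumption A, if $\varepsilon$ is a small enough constant, then the test based on $PM_n$ has risk at most $C(n^{-1}+Tn^{-2})$. Hence $n^*(T)\le CT^{1/2}$.
\end{theo}

Close pairs disappear when $n=o(T^{1/2})$. To show that nothing can replace them, we complete the given equation to a chaotic system that forgets its state between observations. Let $\sigma$ be the left shift on $\Omega=\{0,1\}^{\mathbb Z}$.

\begin{lemma}\label{horse}
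For every $r_0>0$ there are a $C^\infty$ field $G$ on $\R^3$ with $G_1(x,z,w)=z$ and flow $\phi_t$, numbers $R_1>R_0=2\pi$ whose ratio is a quadratic irrational, and a map $\Pi:\Omega\to\R^3$, such that $\phi_{R_{\omega_0}}(\Pi\omega)=\Pi\sigma\omega$ and
\begin{equation}\label{holder}
|\Pi\omega-\Pi\omega'|\le Ce^{-cm}\quad\text{if }\omega_j=\omega_j'\text{ for all }|j|\le m .
\end{equation}
The orbits $\phi_t(\Pi\omega)$ stay in the ball of radius $2r_0$ about the origin, and along each of them $\int_0^{2\pi}z^2dt\ge c$.
\end{lemma}

\begin{lemma}\label{mix}
Let the $\omega_j$ be independent fair bits. There is a probability measure $\nu$ such that, for every $C^{12}$ function $F$ on that closed ball, every $t\ge0$ and every value of $(\omega_j)_{j<0}$,
\[
\Big|\E\{F(\phi_t\Pi\omega)\mid(\omega_j)_{j<0}\}-\int F\,d\nu\Big|\le C\|F\|_{C^{12}}(1+t)^{-2}.
\]
\end{lemma}

Rapid mixing caused by a Diophantine ratio of periods is due to Dolgopyat \cite{Dol}. We prove directly the conditional form that we need.

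\begin{theo}\label{low3}
Given Assumptions A and B, let $p\ge3$ and $s\ge1$. There is a constant $L_0$ such that, for $L\ge L_0$ and all large $T$, every test has risk at least $1-Cn^2/T$. Hence $n^*(T)\asymp T^{1/2}$.
\end{theo}

\begin{remark}\rm
Theorem \ref{up3} uses only bounds on $X'$ and $X''$, so it also holds for fields $g(t,x)$ that are bounded in $C^s$. For this larger class, Theorem \ref{low3} holds already for $p=2$. Indeed, after deleting the coordinate $w$ in its proof, the curves solve equations $X'=g(t)$ with all derivatives of $g$ bounded. This gives the last row of the table.
\end{remark}

\section{Particularity of planar ODE models}

\subsection{Monotone crossings and return times}

A planar orbit crosses a transversal segment at points that move monotonically along it. This is the key step of the Poincar\'e--Bendixson theorem. It tells us where the orbit goes. For sparse data we must also know \emph{when} it arrives, and small changes in the return time accumulate over many turns.

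In the next two lemmas $r\mapsto r+a(r)$ plays the role of the return map, $R$ is the return time and $\tau_i$ is the $i$th crossing time. Nothing is assumed about the zeros of $a$, so there may be infinitely many limit cycles of any degeneracy.

\begin{lemma}\label{clock}
Let $s\ge2$, and let $a$ and $R$ have $C^s[0,1]$ norms at most $A$. Let $r_0,\dots,r_m$ be a monotone sequence in $[0,1]$ with $r_{i+1}=r_i+a(r_i)$, and put $\tau_i=\sum_{j<i}R(r_j)$. For every integer $N\ge1$, the set $\{0,\dots,m\}$ can be cut into at most $CN$ intervals, on each of which $\tau_i$ is within $Cm^2N^{-s-2}$ of a polynomial in $i$ of degree at most $s^2$. Here $C$ depends only on $s$ and $A$.
\end{lemma}

\begin{lemma}\label{code}
For $m\ge1$ and $\delta>0$, the set of all sequences $(\tau_0,\dots,\tau_m)$ in Lemma \ref{clock} can be covered by $\exp(Cm^{2/(s+2)})$ balls of radius $\delta$ in the norm $(m+1)^{-1}\sum_i|\tau_i|$. Here $C$ depends only on $s$, $A$ and $\delta$.
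\end{lemma}

\subsection{Entropy of velocities}

Near equilibria the return times are not uniformly smooth. We avoid this difficulty by describing the velocity instead of the position, since during a slow passage the velocity is close to zero whatever the timing.

\begin{theo}\label{ent}
Let $p=2$ and $s\ge2$. For every $\varepsilon>0$ there is $C$ such that, for all $T\ge1$, the set $\{X':X\in\mathcal X_T\}$ can be covered by $\exp(CT^{2/(s+2)})$ balls of radius $\varepsilon$ in the norm $\|\cdot\|_T$.
\end{theo}

The following picture explains the exponent. An orbit spirals across an annulus in time $T$, with a frequency that depends on the radius. Cut the annulus into $M$ rings. In each ring the radial drift can be changed by $M^{-s}$, and the orbit stays there for a time $T/M$. The frequency then changes by $TM^{-s-1}$ and the phase by $T^2M^{-s-2}$. The last quantity is of order one when $M=T^{2/(s+2)}$.

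\section{Velocity matching-based test}

\subsection{The hypotheses and test statistic}

We keep $H_{0k}$ and $H_{1k}$, and take $p=2$. Let $\mathcal N$ be a smallest $\varepsilon$-net of $\{X_k':X\in\mathcal X_T\}$ in $\|\cdot\|_T$ that consists of members of this set. Although $X_k'$ is not observed, its inner product with $v\in\mathcal N$ can be estimated after an integration by parts, as in score matching \cite{Hyv}. Define
\[
\hat v\in\arg\min_{v\in\mathcal N}\Big\{\|v\|_T^2+\frac2n\sum_{i=1}^nv'(t_i)Y_{ik}\Big\},
\]
\begin{equation}
VM_n=\min_{q\in\mathcal Q}\Big\{\|\hat v\|_T^2-\frac2n\sum_{i=1}^n\hat v(t_i)q^\sharp(Y_i)+\frac1n\sum_{i=1}^n(q^2)^\sharp(Y_i)\Big\}.
\end{equation}
We reject when $VM_n>\rho^2/2$. The trajectory itself is never estimated.

\subsection{Asymptotic properties}

\begin{theo}\label{up2}
Given Assumption A, let $p=2$ and $s\ge2$. If $\varepsilon$ is a small enough constant and $T\ge\varepsilon^{-2}$, then the test based on $VM_n$ has risk at most $C\{\log(2|\mathcal N|)/n\}^{1/2}$. Hence $n^*(T)\le CT^{2/(s+2)}$.
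\end{theo}

For $s\ge3$ the test can therefore be consistent even when the smallest gap between observations tends to infinity.

For the lower bound we give the spiral of Section 3 a random phase. Independent phases in the $M$ rings would hide the motion only until two observations fall in the same ring, that is, up to $n\asymp M^{1/2}$. To reach $n\asymp M$ we randomize on many scales.

\begin{lemma}\label{phase}
There is a square integer $\Lambda\ge4$ with the following property. For every $J\ge1$ and $M=\Lambda^{3J/2}$ there is a random $C^\infty$ function $\zeta$ on $\R$ that always satisfies
\begin{equation}\label{zeta}
|\zeta'|\le CM,\qquad|\zeta''|\le CM^{1/3},\qquad|\zeta^{(j)}|\le C_j\quad(j\ge3).
\end{equation}
Moreover, let $\Delta$ be the difference of two independent copies of $\zeta$, and let $K(v,\vartheta)=\sum_{m\ne0}c_m(v)e^{\mathrm im\vartheta}$ be real, with $\sum_m\|c_m\|_{C^1[0,1]}\le A$. Then
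\begin{equation}\label{expmom}
\E\exp\Big\{\gamma\int_0^MK(u/M,\Delta(u))\,du\Big\}\le e^{C_A\gamma},\qquad0\le\gamma\le\gamma_A .
\end{equation}
None of the positive constants $C$, $C_j$, $C_A$, $\gamma_A$ depends on $J$.
\end{lemma}

The resulting signals are chirps, whose detection from densely sampled data was studied in \cite{CCH}. The bound (\ref{expmom}) plays the role that the unpredictable paths of \cite{BPP} play in the detection lower bounds of \cite{ACHZ}.

\begin{theo}\label{low2}
Given Assumptions A and B, let $p=2$ and $s\ge3$. There is a constant $L_0$ such that, for $L\ge L_0$ and all large $T$, every test has risk at least $1-C\{nT^{-2/(s+2)}\}^{1/2}$. Hence
\[
n^*(T)\asymp T^{2/(s+2)}.
\]
\end{theo}

\begin{remark}\rm
Apply Theorems \ref{up2} and \ref{low2} to $f_1(x)=x_2-x_2^*$. They give $\log|\mathcal N|\ge cT^{2/(s+2)}$ for large $T$. So the order in Theorem \ref{ent} is exact when $s\ge3$, $L$ is large and $\varepsilon$ is small.
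\end{remark}

\section{Examples}

The FitzHugh--Nagumo and Lotka--Volterra models simulated in \cite{LFZ} have the right-hand sides
\[
\big(a(x_1+x_2-x_1^3/3),\ -(x_1+bx_2-c)/a\big)\quad\text{and}\quad(ax_1+bx_1x_2,\ cx_2+dx_1x_2).
\]
All four equations satisfy Assumption B at the parameter values used there, provided that the interior of $\mathcal K$ contains an equilibrium (the positive one for Lotka--Volterra). Checking any one of them takes of the order of $T^{2/(s+2)}$ observations. The third equation of the three-dimensional influenza model in \cite{LFZ} satisfies Assumption B if $\gamma_{sl}>0$ and its right-hand side vanishes in the interior of $\mathcal K$. For it the order is $T^{1/2}$.

Checking the whole system can be much cheaper. Let $F(\cdot\,;\theta)$ solve $X'=f(X;\theta)$ from a given initial value.

\begin{prop}\label{whole}
Given Assumption A, suppose that the fields $f(\cdot\,;\theta)$ are bounded in $C^1(\mathcal K)$, that their solutions $F$ stay in $\mathcal K$, and that $|F(t;\theta)-F(t;\theta')|\le C(1+t)|\theta-\theta'|$. Then, for large $T$, $C\log T$ observations suffice to test $X\in\{F(\cdot\,;\theta):\theta\in\Theta\}$ against
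\[
X\in\mathcal X_T,\qquad\inf_\theta\|X'-f(X;\theta)\|_T\ge\rho
\]
with risk at most $\alpha$.
\end{prop}

The Lipschitz condition holds for a compact family of nonconstant Lotka--Volterra cycles. Indeed, $F(t;\theta)$ is then a smooth function of $(t/P(\theta),\theta)$ that is $1$-periodic in its first argument, where the period $P(\theta)$ is smooth and positive. For this model, locating an error is thus exponentially more expensive than detecting one.

\section{Conclusion}

We have determined how the sample size needed to check one equation grows with the horizon. It depends on the dimension and, in the plane, on whether the true dynamics are autonomous.

Four limitations should be noted. First, for $p=2$ and $s\in\{1,2\}$ our results give only $cT^{2/5}\le n^*(T)\le CT^{1/2}$. Second, $\rho$ is fixed and the error law is known, whereas \cite{LFZ} treats local alternatives and unknown error laws on a fixed horizon. Third, $PM_n$ is simple to compute once $\mathcal Q$ is chosen, but we do not know a fast algorithm for $VM_n$. Fourth, the lower bounds concern i.i.d.\ times. If the experimenter can instead observe independent random pairs $(t,t+\varepsilon)$, the average of $H^\sharp_{\varepsilon,q}$ over these pairs has variance $O(1/n)$, and a number of observations independent of $T$ suffices.

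\newpage
\appendix
\begin{center}{\bf\large Supplementary Material}\end{center}

\section{Remark on notation}

Auxiliary symbols are local to each proof. In the proofs of Theorems \ref{up3} and \ref{up2}, $C_0$ denotes constants that do not depend on $\varepsilon$. In particular, $|X'|\le C_0$, $|X''|\le C_0$ and
\begin{equation}\label{approx}
\Big|\min_{q\in\mathcal Q}\|X_k'-q(X)\|_T^2-D_k(X)^2\Big|\le C_0\varepsilon .
\end{equation}

For the lower bounds, relabel the coordinates so that $k=1$ and $j=2$ in Assumption B. Near $x^*$, the map
\[
(x_1,\dots,x_p)\mapsto\big(x_1-x_1^*,\ f_1(x_1,\dots,x_p;\theta_0),\ x_3-x_3^*,\ \dots,\ x_p-x_p^*\big)
\]
has a $C^\infty$ inverse $\Gamma$, defined near the origin and taking values in $\mathcal K$. \emph{A curve $\Gamma(x(t),z(t),\dots)$ has $D_1=0$ whenever $x'=z$.} For any curve,
\begin{equation}\label{fast}
D_1(X)\ge\|X_1'\|_T-\max_{\mathcal K\times\Theta}|f_1| .
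\end{equation}
If priors on $H_{01}$ and $H_{11}$ give laws of the data at total variation distance $\delta$, then every test has risk at least $1-\delta$.

\section{Preliminary lemmas}

We use the following known results.

\begin{lemma}[{\cite[Chapter 11]{HS}}]\label{PB}
If a planar $C^1$ field is transversal to a segment, then the successive points at which an orbit meets the segment form a weakly monotone sequence on it.
\end{lemma}

\begin{lemma}[{Tarama; see \cite[Theorem A and Theorem 2.2]{GG}}]\label{root}
If $s\ge2$ and $\|a\|_{C^s[0,1]}\le A$, then $|a|^{1/s}$ is absolutely continuous, with total variation at most $C(s)A^{1/s}$.
\end{lemma}

\begin{lemma}[{van der Corput; see \cite[Chapter VIII]{Stein}}]\label{vdc}
If $\Phi$ is smooth and real with $|\Phi''|\ge\lambda$ on an interval $I$, then $|\int_Ie^{\mathrm i\Phi}h|\le C\lambda^{-1/2}(\sup_I|h|+\int_I|h'|)$, with an absolute constant $C$.
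\end{lemma}

\begin{lemma}[{the horseshoe \cite{Smale}}]\label{smale}
A closed disc $\mathbb D$ has a $C^\infty$ diffeomorphism $\Phi$ that is joined to the identity by a smooth isotopy fixing a neighbourhood of $\partial\mathbb D$, and for which there is an injection $\Pi:\Omega\to\operatorname{int}\mathbb D$ satisfying $\Phi\Pi=\Pi\sigma$ and (\ref{holder}).
\end{lemma}

We also use the maximal inequality that follows from symmetrization and Hoeffding's lemma. If the $Z_i$ are i.i.d.\ and $\mathcal H$ is a finite class with $|h|\le\bar h$ for all $h\in\mathcal H$, then
\begin{equation}\label{maxi}
\E\max_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^nh(Z_i)-\E h(Z_1)\Big|\le C\Big\{\frac{\E\bar h^2(Z_1)\,\log(2|\mathcal H|)}{n}\Big\}^{1/2}.
\end{equation}

\section{The results in Section 2}

\subsection{Proof of Theorem \ref{up3}}

Fix $q$, and let $U_q$ be the U-statistic in (\ref{PM}). Its kernel is
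\[
h(Z_1,Z_2)=(T/\varepsilon)\,I(\varepsilon\le t_2-t_1\le2\varepsilon)\,H^\sharp_{t_2-t_1,q}(Y_1,Y_2),\qquad Z_i=(t_i,Y_i).
\]
Its mean is
\[
\E U_q=\frac1{T\varepsilon}\int_\varepsilon^{2\varepsilon}\!\int_0^{T-u}\Big\{\frac{X_k(t+u)-X_k(t)}u-q(X(t))\Big\}^2dt\,du .
\]
Since $X'$ and $X''$ are bounded, this is within $C_0\varepsilon$ of $\|X_k'-q(X)\|_T^2$.

Given either time, the indicator equals one with probability at most $\varepsilon/T$. Hence $\E h^2\le CT$, and $\E(h\mid Z_1)$ and $\E(h\mid Z_2)$ have bounded second moments. It follows that $\operatorname{Var}U_q\le C(n^{-1}+Tn^{-2})$. Choose $\varepsilon$ so that the bias and the error in (\ref{approx}) add up to at most $\rho^2/4$. Chebyshev's inequality and a union bound over $\mathcal Q$ finish the proof. \qed

\subsection{Proof of Lemma \ref{horse}}

Start from the rotation $x'=z$, $z'=-x$, $w'=0$, and put $r=(x^2+z^2)^{1/2}$. Let $\mathbb D$ be the disc of radius $r_0/4$ about $(r_0,0)$ in the $(r,w)$-plane. In the solid torus $\{(r,w)\in\mathbb D\}$, identify $\mathbb D$ with the section $\{x=0,z<0\}$. Take $\Phi$ and $\Pi$ from Lemma \ref{smale}.

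On the part of the torus where $z>0$ and $|x|\le r_0/2$, the variables $(x,r,w)$ are coordinates. Let $(\Phi_x)$ be a smooth family of diffeomorphisms of $\mathbb D$ that fix a neighbourhood of the boundary, with $\Phi_x=\mathrm{id}$ near $x=-r_0/2$ and $\Phi_x=\Phi$ near $x=r_0/2$. On this part, replace the rotation by
\[
x'=z,\qquad(r,w)'=z\,(\partial_x\Phi_x)\big(\Phi_x^{-1}(r,w)\big).
\]
The new field is smooth, its first component is $z$, and its return map on the section is $\Phi$. Put $\Upsilon(x,r,w)=(r^2-x^2)^{-1/2}$. Let $\Phi_x^0$ be the identity for $x<0$ and $\Phi$ for $x\ge0$. The return time of $y\in\mathbb D$ is
\begin{equation}\label{ret}
2\pi+\int_{-r_0/2}^{r_0/2}\{\Upsilon(x,\Phi_xy)-\Upsilon(x,\Phi_x^0y)\}\,dx .
\end{equation}

Let $\eta>0$ be a small rational number, and run the isotopy of Lemma \ref{smale}, linearly rescaled, in $|x|\le\eta$. Its contribution $e_\eta(y)$ to (\ref{ret}) is smooth, vanishes near $\partial\mathbb D$ and has $C^1$ norm $O(\eta)$.

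For $x<-\eta$ take $\Phi_x(r,w)=(r+\ell(r,w)\chi(x),w)$, where $\chi\ge0$ is a nonzero bump supported in $(-r_0/2,-r_0/4)$. This contributes a smooth function $e(r,\ell)$ to (\ref{ret}), with $e(r,0)=0$ and $\partial_\ell e(r,0)<0$. Choose $\beta\in C_c^\infty(\operatorname{int}\mathbb D)$ with $\beta(\Pi\omega)=\omega_0$. By the implicit function theorem, the equation
\[
e(r,\ell)=2\pi\sqrt2\,\eta\beta-e_\eta
\]
has a smooth solution $\ell(r,w)$ that vanishes near $\partial\mathbb D$ and has $C^1$ norm $O(\eta)$. For small $\eta$ the maps $\Phi_x$ are therefore diffeomorphisms.

The return time of $\Pi\omega$ is now $2\pi(1+\sqrt2\eta\omega_0)$, as required. The torus lies in the ball of radius $2r_0$. The first quarter of each turn is an unmodified rotation with $r\ge3r_0/4$, which gives the bound on $\int z^2$. \qed

\subsection{Proof of Lemma \ref{mix}}

Put $S_m=\sum_{0\le j<m}R_{\omega_j}$ and $\bar R=(R_0+R_1)/2$.

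\medskip\noindent{\bf Step 1.} We show that, for $h\in C^{12}(\R)$ supported in $[0,R_1+1]$ and $t\ge0$,
\begin{equation}\label{renew}
\Big|\sum_{j\ge0}\E h(t-S_j)-\bar R^{-1}\int h\Big|\le C\|h\|_{C^{12}}(1+t)^{-2}.
\end{equation}
Let $\psi(\xi)=\E e^{-\mathrm i\xi S_1}$. Then $\operatorname{Re}\{1-\psi(\xi)\}=\sin^2(\pi\xi)+\sin^2(\pi\xi R_1/R_0)$. This is positive for $\xi\ne0$. It is at least $c\xi^{-2}$ for $|\xi|\ge1$, because a quadratic irrational is badly approximable.

Let $\hat h(\xi)=\int e^{-\mathrm i\xi u}h(u)\,du$ and $\hat V(\xi)=\mathrm i\xi\hat h(\xi)/\{1-\psi(\xi)\}$. The function $\hat V$ is smooth, and $\hat V(0)=\bar R^{-1}\int h$. Its derivatives of orders $0$ to $3$ are bounded by $C\|h\|_{C^{12}}(1+|\xi|)^{1-12+8}$, so they are integrable. Its inverse transform therefore satisfies $|V(t)|\le C\|h\|_{C^{12}}(1+|t|)^{-3}$, and $V(t)-\E V(t-S_1)=h'(t)$.

Thus $U(t)=\int_{-\infty}^tV$ satisfies $U(t)=h(t)+\E U(t-S_1)$ and $U(-\infty)=0$. Iteration shows that $U(t)$ is the sum in (\ref{renew}). Since $U(t)=\hat V(0)-\int_t^\infty V$, (\ref{renew}) follows.

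\medskip\noindent{\bf Step 2.} We may assume that $\|F\|_{C^{12}}\le1$ and that $t$ is large. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
h(u,\omega)=\{\chi(u)-\chi(u-R_{\omega_0})\}F(\phi_u\Pi\omega),\qquad\int F\,d\nu=\bar R^{-1}\E\int h(u,\omega)\,du .
\]
The second formula defines a probability measure $\nu$. By telescoping,
\[
F(\phi_t\Pi\omega)=\sum_{m\ge0}h(t-S_m,\sigma^m\omega),
\]
and at most two of the cutoff factors are nonzero.

Let $b=\lfloor t/(2R_1)\rfloor$. The terms with $m<b$ vanish. Define $h_b(u,\omega)$ by evaluating $h$ after setting $\omega_j=0$ for all $j<-b$. By (\ref{holder}), replacing $h$ by $h_b$ changes the sum, and the formula for $\int F\,d\nu$, by at most $Ce^{-cb}$.

After this replacement, the term $m=j+b$ depends only on $S_j$ and $(\omega_i)_{i\ge j}$. These are independent of each other and of $(\omega_i)_{i<0}$. With an independent copy $\omega'$ of $\omega$, the conditional mean of the sum is therefore
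\[
\sum_{j\ge0}\E\,h_b\Big(t-\sum_{i=-b}^{-1}R_{\omega_i'}-S_j,\ \omega'\Big).
\]
The inner sum is at most $t/2$. Apply (\ref{renew}) for each fixed $\omega'$. \qed

\subsection{Proof of Theorem \ref{low3}}

Take $r_0$ small and $\omega$ as in Lemma \ref{mix}. For $\lambda\ge1$ put
\[
X^\lambda(t)=\Gamma(\phi_{\lambda t}\Pi\omega,0,\dots,0).
\]
Cut off the field $(\lambda G,0,\dots,0)$ outside the ball of radius $2r_0$ and transport it by $\Gamma$. This shows that $X^\lambda$ solves (\ref{ode}) for a compactly supported $C^\infty$ field that does not depend on $\omega$ or $T$. The curve $X^1$ has $D_1=0$. For large $T$ we have $\|(X_1^\lambda)'\|_T\ge c\lambda$, so by (\ref{fast}) we can fix $\lambda$ with $D_1(X^\lambda)\ge\rho$. Let $L_0$ bound the $C^s$ norms of these two fields.

Let $Q$ be the law of $\Gamma(\xi,0,\dots,0)+\epsilon$ with $\xi\sim\nu$. It suffices to show that, under either prior, the data are within $Cn^2/T$ in total variation of data in which the $Y_i$ are i.i.d.\ with law $Q$ and independent of the times. We treat $\lambda=1$. The other case only replaces $T$ by $\lambda T$.

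Condition on the times and order them. Put $t_0=0$, $t_{n+1}=T$ and $d_i=t_{i+1}-t_i$. Let $m_i$ be the first $m$ with $S_m\ge t_i+d_i/2$. Define $\tilde Y_i$ as $Y_i$, but with $\omega_m$ replaced by $0$ for all $m\ge m_i$. By (\ref{holder}), this moves the state at time $t_i$ by at most $Ce^{-cd_i}$. As the errors are Gaussian, the laws of $(Y_i)$ and $(\tilde Y_i)$ are within $C\sum_ie^{-cd_i}$.

The variables $\tilde Y_1,\dots,\tilde Y_i$ are determined by $(\omega_m)_{m<m_i}$ and $\epsilon_1,\dots,\epsilon_i$. Given these, the later bits are independent and fair, and $t_{i+1}-S_{m_i}\ge d_i/2-R_1$. The functions $\xi\mapsto\Pr\{\Gamma(\xi,0,\dots,0)+\epsilon\in A\}$ are bounded in $C^{12}$ uniformly over Borel sets $A$. By Lemma \ref{mix}, the conditional law of $Y_{i+1}$ is within $C(1+d_i)^{-2}$ of $Q$. (For bounded $d_i$ this is trivial.) The conditional law of $\tilde Y_{i+1}$ is within a further $Ce^{-cd_{i+1}}$.

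Adding these bounds, the total distance is at most $C\sum_{i=0}^n(1+d_i)^{-2}$. Each $d_i$ has a density bounded by $n/T$, so the expectation of this sum is at most $Cn^2/T$. \qed

\section{The results in Section 3}

\subsection{Proof of Lemma \ref{clock}}

If $N>m$, use singletons. Assume that $N\le m$.

\medskip\noindent{\bf Step 1.} We approximate $u_i=a(r_i)$ within $CN^{-s}$ by a piecewise polynomial of degree less than $s$ with at most $CN$ pieces.

Put $b=|a|^{1/s}$ and $\mu(dr)=(1+|b'(r)|)\,dr$. By Lemma \ref{root}, $\mu[0,1]\le C$. Starting from $x_0=0$, put $b_j=\max\{b(x_j),1/N\}$ and choose $I_j=[x_j,x_{j+1}]$ with $\mu(I_j)=b_j/2$. The last interval ends at $1$ and may have smaller measure. Then $\sum_jb_j\le C$, so there are at most $CN$ intervals. By monotonicity, the indices $i$ with $r_i\in I_j$ are consecutive. Common endpoints are assigned to one of the two intervals.

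If $b_j=1/N$, then $|a|\le(3/(2N))^s$ on $I_j$, and we use the zero polynomial.

Otherwise $b_j/2\le b\le3b_j/2$ on $I_j$. Put $w=|I_j|\le b_j$, $v=b_j^s$, $h=v/w$ and $\tilde a(y)=a(x_j+wy)/v$. On $[0,1]$ we have $2^{-s}\le|\tilde a|\le2^s$ and $|\tilde a^{(s)}|\le A$. Hence $\|\tilde a\|_{C^s[0,1]}\le C$, and we extend $\tilde a$ to $\R$ with a bound of the same kind. The points $y_i=(r_i-x_j)/w$ satisfy $y_{i+1}=y_i+h\tilde a(y_i)$, so the index interval has diameter at most $2^s/h$. If $h>1$, use singletons. If $h\le1$, consider
\[
\mathcal D\psi(y)=\psi(y+h\tilde a(y))-\psi(y)=h\tilde a(y)\int_0^1\psi'(y+zh\tilde a(y))\,dz .
\]
The last expression gives $\|\mathcal D\psi\|_{C^{l-1}}\le Ch\|\psi\|_{C^l}$ for $1\le l\le s$. Within the index interval, the $s$th differences of $u_i$ thus equal $v\,\mathcal D^s\tilde a(y_i)=O(vh^s)$.

Cut the index interval into $\lceil Nb_j\rceil$ pieces of diameter at most $2^s/(hNb_j)$. On each piece, Newton's difference formula gives a polynomial of degree less than $s$ with error at most $Cvh^s(hNb_j)^{-s}=CN^{-s}$. The total number of pieces is at most $\sum_j(C+Nb_j)\le CN$.

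\medskip\noindent{\bf Step 2.} With at most $2N$ further cuts, each piece has diameter at most $m/N$, and $r_i$ varies on it by at most $1/N$. Summing the approximation of Step 1 shows that, on each piece, $r_i$ is within $CmN^{-s-1}$ of a polynomial $P(i)$ of degree at most $s$. If this error bound exceeds $1$, take $P=0$ instead. In both cases $|P(i)|\le2$.

Let $\hat R$ be the Taylor polynomial of $R$ of degree $s-1$ at one of the points $r_i$ of the piece. It is $C$-Lipschitz on $[-2,2]$, so
\[
|R(r_i)-\hat R(P(i))|\le CN^{-s}+CmN^{-s-1}\le CmN^{-s-1}.
\]
A second summation gives a polynomial of degree at most $s(s-1)+1$ that is within $Cm^2N^{-s-2}$ of $\tau_i$. \qed

\subsection{Proof of Lemma \ref{code}}

We encode scale by scale, in the spirit of \cite{BS}. Constants in this proof do not depend on $\delta$. Let $P_j$ be the approximation of Lemma \ref{clock} with $N=2^j$, and put $P_{-1}=0$. Let $J\ge0$ be minimal with $m^22^{-J(s+2)}\le\delta$. Then $|\tau-P_J|\le C\delta$. For $0\le j\le J$, the difference $P_j-P_{j-1}$ has at most $C2^j$ pieces and is bounded by $A_j=C\delta2^{(J-j)(s+2)}$.

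Put $Q_j=2^{(J-j)(s+3)}$, and divide $\{0,\dots,m\}$ into $\min(m+1,2^jQ_j)$ intervals of nearly equal size, called cells. Replace $P_j-P_{j-1}$ by zero on every cell that meets two pieces. These cells contain a fraction at most $C/Q_j$ of the indices. On what remains of a piece, the polynomial lies in a supremum norm ball of radius $A_j$ and dimension at most $s^2+1$. Round it to an $A_j/Q_j$-net of that ball.

The average error is at most $CA_j/Q_j\le C\delta2^{j-J}$. There are at most $(CQ_j)^{C2^j}$ choices of endpoints and rounded polynomials. Summing over $j$, the total error is at most $C\delta$, and the logarithm of the number of outcomes is at most $C\sum_j2^j(1+J-j)\le C2^J$. Since $2^J\le1+2(m^2/\delta)^{1/(s+2)}$, rescaling $\delta$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{ent}}

The velocities are uniformly bounded and Lipschitz. So it suffices to treat large $T$ and the norm $T^{-1}\int_0^T|\cdot|$. We fix a small $\eta$ and then a much smaller $\delta$. Constants $C_L$ depend on neither, and constants $C_\eta$ do not depend on $\delta$. Let $X\in\mathcal X_T$ have field $g$ and flow $\phi_t$.

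\medskip\noindent{\bf Step 1: transversals.} Choose $d=d(\eta,L)$ so that $|g(x)-g(z)|\le\eta/2$ whenever $|x-z|\le3d$. If $|g(z)|\ge\eta$, let $S_z\subset S_z^+$ be the segments centred at $z$ and orthogonal to $g(z)$, with half-lengths $d$ and $2d$. Within distance $3d$ of $z$, the velocity in the direction of $g(z)$ is at least $\eta/2$. So there are $c_0,d'>0$, depending only on $\eta$ and $L$, with two properties:
\begin{itemize}
\item two crossings of $S_z^+$ by an orbit are at least $c_0$ apart in time;
\item every point within $d'$ of $z$ flows to $S_z$ in a time of absolute value at most $1$.
\end{itemize}
Take a maximal $d'$-separated subset of $\{z\in\mathcal K:|g(z)|\ge\eta\}$. It has at most $J$ points, where $J$ does not depend on $g$. Every $t\in[1,T-1]$ with $|X'(t)|\ge\eta$ is within $1$ of a time at which $X$ crosses one of the corresponding segments $S_z$. There are at most $C_\eta T$ such crossings in all.

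\medskip\noindent{\bf Step 2: return maps.} Put $T_0=J/\eta$. Partition each $S_z$ into subsegments $I$ of length between $\delta/2$ and $\delta$. By Lemma \ref{PB}, the crossings of $S_z$ that lie in $I$ are consecutive and monotone. Retain $I$ if two consecutive crossings in $I$ are at most $T_0$ apart in time, and discard it otherwise. Each $S_z$ has at most $T/T_0$ gaps longer than $T_0$. So at most $\eta T+C$ crossings lie in discarded subsegments.

Let $I$ be retained, with crossing points $y_0,\dots,y_m$ at times $\tau_0<\dots<\tau_m$. Let $R_*\in[c_0,T_0]$ be the shortest gap, and let it start at $y_*$. For $|t|\le T_0+1$ the flow is bounded in $C^s$ near $\mathcal K$, and it crosses $S_z^+$ with normal speed at least $\eta/2$. Apply the implicit function theorem at $(R_*,y_*)$. For $\delta\le\delta_0(\eta)$, it gives a function $R$ on the closure of $I$ with
\[
|R-R_*|<c_0/2,\qquad P(y):=\phi_{R(y)}(y)\in S_z^+,
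\]
such that $R$ and $P$ have $C^s$ norms at most $C_\eta$.

We claim that $\tau_{i+1}-\tau_i=R(y_i)$ for every $i<m$. If $R(y_i)<\tau_{i+1}-\tau_i$, then Lemma \ref{PB} for $S_z^+$ puts $P(y_i)$ between $y_i$ and $y_{i+1}$. This would be an additional crossing of $I$, which is impossible. Hence $R_*\le\tau_{i+1}-\tau_i\le R(y_i)<R_*+c_0/2$. As distinct crossings are at least $c_0$ apart, the claim follows.

Thus $y_{i+1}=P(y_i)$. After rescaling $I$ to $[0,1]$, Lemma \ref{code} applies to $(\tau_i-\tau_0)$.

\medskip\noindent{\bf Step 3: encoding.} For each of the boundedly many retained $I$, record
\begin{itemize}
\item the number $m$, and $\tau_0$ to accuracy $\delta$;
\item the sequence $(\tau_i-\tau_0)$ to average accuracy $\delta$;
\item a function $V_I$ on $[-1,1]$, from a fixed finite set, that is uniformly within $\delta$ of the $C_L$-Lipschitz function $u\mapsto g(\phi_uy_*)$.
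\end{itemize}
There are at most $\exp(CT^{2/(s+2)})$ records. A record gives approximations $\hat\tau$ of the retained crossing times, with $\sum|\hat\tau-\tau|\le C_\eta\delta T$. Put $\hat V(t)=V_I(t-\hat\tau)$ for the first recorded pair $(I,\hat\tau)$ with $|t-\hat\tau|\le1$. Put $\hat V(t)=0$ if there is no such pair.

Remove from $[0,T]$ the times within $1$ of an endpoint or of a discarded crossing. Remove also the symmetric differences of the windows $[\tau-1,\tau+1]$ and $[\hat\tau-1,\hat\tau+1]$. The removed set has measure at most $2\eta T+C_\eta\delta T+C$, and $|\hat V-X'|\le C_L$ on it. At any other time, either $\hat V(t)=0$ and $|X'(t)|<\eta$, or
\[
|\hat V(t)-X'(t)|\le C_L(\delta+|\hat\tau-\tau|)
\]
for the pair used. Each pair is used on a set of length at most $2$. Therefore
\[
\frac1T\int_0^T|\hat V-X'|\le C_L\eta+C_\eta\delta+C/T .
\]
Choosing $\eta$, then $\delta$, and then $T$ large makes this as small as we wish. \qed

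\section{The results in Section 4}

\subsection{Proof of Theorem \ref{up2}}

Every $v\in\mathcal N$ satisfies $|v|,|v'|\le C_0$. Integration by parts gives
\[
\Big|\|v\|_T^2+2\E\{v'(t_1)Y_{1k}\}-\|v-X_k'\|_T^2+\|X_k'\|_T^2\Big|\le C_0/T\le C_0\varepsilon^2 .
\]
Apply (\ref{maxi}) to the functions $v'(t)Y_k$, $v(t)q^\sharp(Y)$ and $(q^2)^\sharp(Y)$, for $v\in\mathcal N$ and $q\in\mathcal Q$. Outside an event of probability $C\{\log(2|\mathcal N|)/n\}^{1/2}$, all their sample means are within $\varepsilon^2$ of their expectations. Then $\|\hat v-X_k'\|_T\le C_0\varepsilon$, and $VM_n$ is within $3\varepsilon^2$ of $\min_q\|\hat v-q(X)\|_T^2$.

By (\ref{approx}), $|VM_n-D_k(X)^2|\le C_0\varepsilon$, which is less than $\rho^2/2$ for small $\varepsilon$. Finally, Theorem \ref{ent} with radius $\varepsilon/2$ bounds $|\mathcal N|$. \qed

\subsection{Proof of Lemma \ref{phase}}

Let $\psi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $Q_{jl}(v)=U_0+U_1v+U_2v^2$ be independent random polynomials whose coefficients are independent and uniform on $[-1,1]$. Define
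\[
\zeta(u)=\sum_{j=0}^J\Lambda^{5j/2}\sum_{l\in\mathbb Z}(\psi Q_{jl})(\Lambda^{-j}u-l).
\]
The $r$th derivative of level $j$ is bounded by $C_r\Lambda^{(5/2-r)j}$, which gives (\ref{zeta}).

\medskip\noindent{\bf Step 1: flat intervals.} Write $\Delta=\Delta_{\le j}+\Delta_{>j}$ according to level, and put $\ell=\Lambda^j$. For a constant $C_1\ge1$ that does not depend on $\Lambda\ge4$,
\[
|\Delta_{\le j}'|\le C_1\ell^{3/2},\qquad|\Delta_{\le j}''|\le C_1\ell^{1/2},\qquad|\Delta_{>j}'''|\le C_1\ell^{-1/2}.
\]
An interval $I=[b\ell,(b+1)\ell]$, $b\in\mathbb Z$, is said to have level $j$. Put $A_1=\Delta_{>j}'(b\ell)$ and $A_2=\Delta_{>j}''(b\ell)$. On $I$,
\[
|\Delta''-A_2|\le2C_1\ell^{1/2},\qquad|\Delta'-A_1|\le|A_2|\ell+2C_1\ell^{3/2}.
\]
Call $I$ \emph{flat} if $|A_2|\le3C_1\ell^{1/2}$ and $|A_1|\le6C_1\ell^{3/2}$. This depends only on the levels above $j$.

If $I$ is not flat, then either $|\Delta''|\ge\ell^{1/2}$ on $I$, or $|\Delta'|\ge\ell^{3/2}$ and $|\Delta''|\le5C_1\ell^{1/2}$ on $I$. To each Fourier term of $K$, apply Lemma \ref{vdc} in the first case and an integration by parts in the second. This gives
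\begin{equation}\label{osc}
\Big|\int_IK(u/M,\Delta(u))\,du\Big|\le CA\ell^{-1/4}
\end{equation}
for $I\subset[0,M]$. The same bound holds trivially for all intervals of level $0$.

\medskip\noindent{\bf Step 2: the tree of flat intervals.} Fix an interval of level $J$. It is flat, because $\Delta_{>J}=0$. Take it as the root of a tree in which the children of a node of level $j\ge1$ are its flat subintervals of level $j-1$. Let $N_i$ be the size of generation $i$, let $N=\sum_iN_i$, and let $H\le J$ be the last nonempty generation.

Condition on the levels above $j=J-i$, which determine the generations up to $i$. Let $u$ be the left endpoint of a candidate child of a node of level $j$, and choose $l$ with $v=\Lambda^{-j}u-l\in[-1/2,1/2]$. The polynomial $Q_{jl}$ of the first copy of $\zeta$ contributes
\[
\big(\Lambda^{3j/2}(U_1+2U_2v),\ 2\Lambda^{j/2}U_2\big)
\]
to the pair $(A_1,A_2)$ of the candidate. Integrating over $U_1$ and then over $U_2$, the candidate is flat with probability at most $C_2\Lambda^{-3/2}\Lambda^{-1/2}$, where $C_2$ does not depend on $\Lambda$. So the number $\xi$ of children of a node satisfies $\xi\le\Lambda$ and has conditional mean at most $\kappa=C_2/\Lambda$.

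Fix a square $\Lambda$ with $\kappa\Lambda^{3/4}\le1/4$. From now on, constants may depend on $\Lambda$ and $A$. Since $\Pr(H\ge i)\le\E N_i\le\kappa^i$,
\begin{equation}\label{depth}
\E\Lambda^{3H/4}\le2 .
\end{equation}

Put $\lambda=1/(2\Lambda)$. Then $e^{2\lambda\xi}\le1+4\lambda\xi$, so the conditional mean of $e^{2\lambda\xi}$ is at most $e^{\lambda}$. Among the level $j$ coefficients, the children of the node with index $b$ depend only on those with $l\in\{b,b+1\}$. Thus the numbers of children of the even nodes are conditionally independent, and so are those of the odd nodes. By the Cauchy--Schwarz inequality, the conditional mean of $e^{\lambda N_{i+1}}$ is at most $e^{\lambda N_i/2}$. Hence $\E\exp\{\frac\lambda2\sum_{i'<i}N_{i'}+\lambda N_i\}$ is nonincreasing in $i$, and
\begin{equation}\label{size}
\E e^{\lambda N/2}\le e^\lambda .
\end{equation}

\medskip\noindent{\bf Step 3: summation.} Let $Z$ be the integral of $K(u/M,\Delta(u))$ over the root. The root is partitioned into at most $\Lambda N$ intervals, each of which is nonflat or has level $0$, and each of which has length at least $\Lambda^{J-H-1}$. By (\ref{osc}),
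\[
|Z|\le CN\Lambda^{(H-J)/4}\le CN .
\]
For small $\gamma$, H\"older's inequality with (\ref{depth}) and (\ref{size}) gives
\[
\E\big(Z^2e^{2\gamma|Z|}\big)\le C\Lambda^{-J/2}\big(\E\Lambda^{3H/4}\big)^{2/3}\big(\E N^6e^{C\gamma N}\big)^{1/3}\le C\Lambda^{-J/2}.
\]
Integrating over one constant coefficient $U_0$ of level $J$ shows that $|\E e^{\mathrm im\Delta(u)}|\le\Lambda^{-5J/2}$ for $m\ne0$. Hence $|\E Z|\le A\Lambda^{-3J/2}$. Since $e^x\le1+x+x^2e^{|x|}$, we obtain $\E e^{2\gamma Z}\le1+C\gamma\Lambda^{-J/2}$.

The interval $[0,M]$ consists of $\Lambda^{J/2}$ roots. The integrals over the even roots are independent, as are those over the odd roots. One more application of the Cauchy--Schwarz inequality gives (\ref{expmom}). \qed

\subsection{Proof of Theorem \ref{low2}}

Let $M$ be the largest number of the form $\Lambda^{3J/2}$ with $M\le T^{2/(s+2)}$. Since $s\ge3$, we have $T\ge M^{5/2}$. Put $\gamma=n/M$. We may assume that $\gamma$ is small, as the assertion is trivial otherwise.

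\medskip\noindent{\bf Step 1: the two priors.} Fix a small $r_0>0$. With $\zeta$ from Lemma \ref{phase}, put
\[
\varphi(t)=r_0\Big(t+\frac{t^2}{2T}\Big)+\zeta\Big(\frac{Mt}T\Big),\qquad\varrho(v)=r_0(1+v)+\frac MT\zeta'(Mv),
\]
and $r(t)=\varphi'(t)=\varrho(t/T)$. By (\ref{zeta}),
\begin{equation}\label{rho}
|\varrho(v)-r_0(1+v)|\le CM^{-1/2},\quad|\varrho'-r_0|\le CM^{-1/6},\quad|\varrho^{(j+1)}|\le C_j\frac{M^{j+2}}T
\end{equation}
for $j\ge1$. For large $T$, $\varrho$ is thus a diffeomorphism of $\R$, and $r'=a(r)$ with $a=T^{-1}\varrho'\circ\varrho^{-1}$.

The derivative $Ta^{(j)}$ is a finite sum of terms $\prod_i\varrho^{(j_i+1)}$, with $j_i\ge1$ and $\sum_ij_i=j$, multiplied by bounded factors. Since $M^2\le T$, it follows that
\[
|a|\le C/T,\qquad|a^{(j)}|\le C_jM^{j+2}/T^2\quad(j\ge1).
\]
As $M^{s+2}\le T^2$, we get $\|a\|_{C^1}\to0$, $\|a\|_{C^s}\le C$ and $|aa^{(s+1)}|\le CM/T$. In particular, $\|aa'\|_{C^s}\le C$.

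On $[r_0/4,4r_0]\times(\R/2\pi\mathbb Z)$ define
\[
\Psi_a(r,\vartheta)=\big(r\cos\vartheta,\ a(r)\cos\vartheta-r^2\sin\vartheta\big).
\]
The map $\Psi_0$ is an embedding, whose circles $r=\text{const}$ go to nested ellipses. For large $T$, $\Psi_a$ is therefore an embedding whose inverse is bounded in $C^s$. For $\lambda\ge0$ put
\[
X^\lambda(t)=\Gamma\Psi_a\big(r(t),\varphi(t)+\lambda t\big).
\]
Multiply the field $(a(r),r+\lambda)$ by a cutoff in $r$ that equals $1$ on $[r_0/2,3r_0]$ and is supported in $(r_0/4,4r_0)$. Transport it by $\Gamma\Psi_a$ and extend it by zero. The curve $X^\lambda$ is an orbit of the resulting field. Since $a'$ enters $D\Psi_a\cdot(a,r+\lambda)$ only through $aa'$, the $C^s$ norm of this field is bounded uniformly in $T$ and $\zeta$.

For $\lambda=0$, the second coordinate of $\Psi_a(r(t),\varphi(t))$ is the derivative of the first, so $D_1(X^0)=0$. In general,
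\[
(X_1^\lambda)'=-r(r+\lambda)\sin(\varphi+\lambda t)+O(1/T),
\]
and an integration by parts gives $\|\sin(\varphi+\lambda t)\|_T^2=1/2+O(1/T)$. Thus $\|(X_1^\lambda)'\|_T\ge\lambda r_0/2$ for large $T$. By (\ref{fast}) we can fix $\lambda_1$ with $D_1(X^{\lambda_1})\ge\rho$. This determines $L_0$. It remains to show that, for $\lambda\in\{0,\lambda_1\}$, the law of the data is within $C\gamma^{1/2}$ of a law that does not depend on $\lambda$.

\medskip\noindent{\bf Step 2: removing the randomness of the radius.} Put $\Xi(v,\vartheta)=\Gamma\Psi_0(r_0(1+v),\vartheta)$. By (\ref{rho}),
\[
|X^\lambda(t)-\Xi(t/T,\varphi(t)+\lambda t)|\le CM^{-1/2}.
\]
By Pinsker's inequality, replacing $X^\lambda$ by the second curve changes the law of the data by at most $C\gamma^{1/2}$ in total variation. Let $P_\lambda$ be the law after this replacement, averaged over $\zeta$.

\medskip\noindent{\bf Step 3: the second moment.} Let $p_{v,\vartheta}$ be the density of $N(\Xi(v,\vartheta),\Sigma)$, and let $\bar p_v$ be its average over $\vartheta$. Under the reference law $Q$, the pairs $(t_i,Y_i)$ are i.i.d., with $t_i$ uniform and $Y_i$ having conditional density $\bar p_{t_i/T}$. Put
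\[
W(v,\vartheta,\tilde\vartheta)=\int\frac{p_{v,\vartheta}(y)\,p_{v,\tilde\vartheta}(y)}{\bar p_v(y)}\,dy-1 .
\]
The integrand and each of its derivatives in $(v,\vartheta,\tilde\vartheta)$ are bounded by a function $C\exp(-y^{\mathrm T}\Sigma^{-1}y/2+C|y|)$, so $W$ is smooth. It has mean zero in each angle. Hence
\[
W=\sum_{m\ne0,\,l\ne0}c_{ml}(v)e^{\mathrm i(m\vartheta+l\tilde\vartheta)},
\]
where $\|c_{ml}\|_{C^1[0,1]}$ decays faster than any power of $|m|+|l|$.

Let $\tilde\varphi$ be an independent copy of $\varphi$. The second moment identity for mixtures \cite{IS} gives
\[
1+\chi^2(P_\lambda,Q)=\E(1+\bar W)^n\le\E e^{n\bar W},
\]
where
\[
\bar W=\frac1T\int_0^TW\big(t/T,\varphi(t)+\lambda t,\tilde\varphi(t)+\lambda t\big)\,dt\ge-1 .
\]

Consider a Fourier term with $m+l\ne0$ and $|m|+|l|\le M^{1/4}$. By (\ref{rho}), its phase has derivative $(m+l)\{r_0(1+t/T)+\lambda\}+O(M^{-1/4})$, which is at least $r_0/2$ in absolute value. Its second derivative is $O\{(|m|+|l|)/T\}$. After one integration by parts, these terms contribute $O(1/T)$ to $\bar W$ in total. The terms with $m+l\ne0$ and $|m|+|l|>M^{1/4}$ contribute $O(1/M)$, by the decay of the coefficients.

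The terms with $m+l=0$ depend only on $\varphi-\tilde\varphi$. Thus
\[
M\bar W=\int_0^MK(u/M,\Delta(u))\,du+O(1),\qquad K(v,\vartheta)=\sum_{m\ne0}c_{m,-m}(v)e^{\mathrm im\vartheta},
\]
with a nonrandom bound on the remainder. Lemma \ref{phase} gives $1+\chi^2(P_\lambda,Q)\le e^{C\gamma}$. So $P_\lambda$ is within $C\gamma^{1/2}$ of $Q$ in total variation, as required. \qed

\section{The result in Section 5}

\subsection{Proof of Proposition \ref{whole}}

Under the alternative, put $e=X-F(\cdot\,;\theta)$ for any $\theta$. The functions $e$, $e'$ and $e''$ are bounded, so an integration by parts gives $\|e'\|_T^2\le C\|e\|_T+C/T$. Also $\rho\le\|e'\|_T+C\|e\|_T$. Hence there is a constant $c_1>0$ such that $\|e\|_T^2\ge4c_1$ for all $\theta$ and all large $T$.

By the Lipschitz condition, there is a set $\Theta_T\subset\Theta$ of at most $CT^C$ points such that, under the null, $\min_{\theta\in\Theta_T}\|X-F(\cdot\,;\theta)\|_T^2\le c_1$. The statistic
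\[
\frac1n\sum_{i=1}^n|Y_i-F(t_i;\theta)|^2-\operatorname{tr}\Sigma
\]
is unbiased for $\|X-F(\cdot\,;\theta)\|_T^2$. If $n\ge C\log T$, then by (\ref{maxi}) its error is at most $c_1$ for all $\theta\in\Theta_T$, with probability at least $1-\alpha/2$. Reject when its minimum over $\Theta_T$ exceeds $2c_1$. \qed

\end{document}
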